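\documentclass[twocolumn]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short Proofs of the Equivalence Theorems for\\ Subspace Identification and Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the two theorems of Shin, Lu, and Zavala that relate subspace identification (SID) to dynamic mode decomposition (DMD). Consider a two-sided sequence of $m$ outputs, a delay order $s$, and a model order $n\leq ms$. The first theorem says that the sequence has an exact observable model of order $n$ and observability index at most $s$ if and only if its delay vectors obey a linear recursion of rank at most $n$. We prove this with one basis completion and an explicit formula for the model, which also closes a gap in the original argument. The bound $n\leq ms$ is missing from the original statement. We show that it is necessary, and that it can be dropped if unobservable models of lag at most $s$ are admitted. The second theorem says that, for finite data, the SID and DMD optimization problems are equivalent. We obtain it for all $n$ and $s$ from a common parametrization.
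\end{abstract}

\noindent\textit{Key words:} System identification, realization theory, observability, dynamic mode decomposition

\section{Introduction}

This paper concerns the relation between two ways of fitting an autonomous linear model to measured outputs: subspace identification (SID) and dynamic mode decomposition (DMD).

SID recovers a state-space model from a Hankel matrix of the data \cite{vanoverschee}. For exact data, the idea of reading a state from shifted copies of the signal goes back to Ho and Kalman \cite{hokalman} and to Willems \cite{willems}. More recently, Camlibel and Rapisarda determined the smallest order and lag of a model that explains a finite input-output record \cite{camlibel}.

DMD fits a linear map that advances one data vector to the next, and compresses this map onto the span of the data \cite{schmid}. The data vectors are often formed from delayed outputs \cite{arbabi}. Tu et al.\ showed that the compressed map is then similar to the one produced by the eigensystem realization algorithm \cite{tu}. A single exponential signal has delay vectors of Kronecker--Vandermonde form, and this structure has been used to select DMD modes \cite{bronstein,harris}.

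Shin, Lu, and Zavala \cite{shin} connected the two methods by an equivalence of exact models (their Theorem~1) and an equivalence of optimization problems (their Theorem~2). The main step is to turn a low-rank recursion into an observable model of a \emph{prescribed} order $n$. Their proof, which is the only one we know, modifies the recursion matrix by a projection, factors the result, and determines its rank by two opposite inequalities. It then deduces observability from the span of the resulting states and pads the model to order $n$ with a zero block. This padding can destroy observability (Section~\ref{sec:case}).

We give a direct proof. The data span a space of dimension at most $n$. We extend this space to dimension $n$ with delay vectors of exponentials, and write down a model whose observability matrix has the extended space as its range. The recursion matrix is neither modified nor factored, and no intermediate model has to be shown observable. The proof covers every $n\leq ms$, where $m$ is the number of outputs and $s$ is the delay order. For $n>ms$ the statement in \cite{shin} is false, unless observability is weakened to a bound on the lag; we prove that version for all $n$. The compressed map and the exponential vectors are known objects, as noted above. Our contribution is to combine them so that the order and the observability of the model follow from one choice of basis.

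Section~\ref{sec:results} sets up both methods and proves the two theorems. Section~\ref{sec:order} draws consequences for the model order, and Section~\ref{sec:case} compares the two constructions on an example.

\section{Equivalence Results}\label{sec:results}

We first fix notation, mostly following \cite{shin}. Semicolons denote vertical stacking, $M[1:m,:]$ consists of the first $m$ rows of $M$, and $\row(M)$ is the row space of $M$. We write $M^\dag$ for the Moore--Penrose pseudoinverse and $\Vert M\Vert_F$ for the Frobenius norm. Blocks with no rows or no columns are allowed. Throughout, $m,n,s$ are positive integers. Outputs $y_k\in\R^m$ define the delay vectors
\[
\by_k:=[y_k;y_{k+1};\cdots;y_{k+s-1}]\in\R^{ms}.
\]
For a finite record $y_i,\dots,y_j$ with $\ell:=j-i-s+1\geq 1$, we set $\bY:=[\by_i\;\cdots\;\by_{i+\ell}]$. For any matrix $M$ with $\ell+1$ columns, $M_p$ and $M_f$ denote its first and last $\ell$ columns.

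\subsection{Subspace Identification}

An exact state-space model of order $n$ consists of $A\in\R^{n\times n}$, $C\in\R^{m\times n}$, and states $x_k\in\R^n$ with
\begin{equation}\label{eqn:ss}
x_{k+1}=Ax_k,\qquad y_k=Cx_k.
\end{equation}
Let $\Gamma_s:=[C;CA;\cdots;CA^{s-1}]\in\R^{ms\times n}$. Iterating \eqref{eqn:ss} gives
\begin{equation}\label{eqn:obs}
\by_k=\Gamma_sx_k.
\end{equation}
As in \cite{shin}, the pair $(A,C)$ has \emph{observability index at most $s$} if $\rank(\Gamma_s)=n$. For a finite record, the SID problem is
\begin{equation}\label{eqn:sid}
\min_{\Gamma,X}\;\Vert\bY_f-\Gamma X_p\Vert_F\quad\text{s.t.}\quad\row(X)\subseteq\row(\bY),
\end{equation}
where $\Gamma\in\R^{ms\times n}$ and $X\in\R^{n\times(\ell+1)}$.

\subsection{Dynamic Mode Decomposition}

An exact extended autoregressive (AR) model is a matrix $\Theta\in\R^{ms\times ms}$ with
\begin{equation}\label{eqn:ar}
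\by_{k+1}=\Theta\by_k.
\end{equation}
For a finite record, the DMD problem is
\begin{equation}\label{eqn:dmd}
\min_{\Theta}\;\Vert\bY_f-\Theta\bY_p\Vert_F\quad\text{s.t.}\quad\rank(\Theta)\leq n.
\end{equation}

\subsection{Equivalence Theorems}

The first theorem compares the exact models \eqref{eqn:ss} and \eqref{eqn:ar}. The second compares problems \eqref{eqn:sid} and \eqref{eqn:dmd}.

\begin{theorem}\label{thm:1}
Let $\{y_k\}_{k\in\Z}$ be given and let $n\leq ms$. Then (a) and (b) are equivalent.\\
(a) Some model of order $n$ with observability index at most $s$ satisfies \eqref{eqn:ss} for all $k\in\Z$.\\
(b) Some $\Theta$ with $\rank(\Theta)\leq n$ satisfies \eqref{eqn:ar} for all $k\in\Z$.
\end{theorem}

\begin{proof}[Proof of (a)$\implies$(b)]
We use the standard choice $\Theta:=\Gamma_sA\Gamma_s^\dag$, as does \cite{shin}. It has rank at most $n$. Since $\Gamma_s^\dag\Gamma_s=I$, equation \eqref{eqn:obs} gives $\Theta\by_k=\Gamma_sAx_k=\by_{k+1}$.
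\end{proof}

\begin{proof}[Proof of (b)$\implies$(a)]
Each $\by_k=\Theta\by_{k-1}$ lies in the range of $\Theta$, so $V:=\spn\{\by_k:k\in\Z\}$ has dimension $r\leq n$. The vectors
\[
h(\lambda,c):=[c;\lambda c;\cdots;\lambda^{s-1}c],\quad\lambda\in\R,\; c\in\R^m,
\]
span $\R^{ms}$: if $[u_0;\cdots;u_{s-1}]$ is orthogonal to all of them, then $\sum_t\lambda^tu_t=0$ for every $\lambda$, so every $u_t$ is zero. As $n\leq ms$, we can therefore pick $n-r$ such vectors $h(\lambda_t,c_t)$ that span, together with $V$, a space of dimension $n$.

Let the columns of $G\in\R^{ms\times r}$ be an orthonormal basis of $V$, and set
\begin{equation}\label{eqn:model}
\begin{aligned}
x_k&:=[G^\top\by_k;\,0_{n-r}],\\
A&:=\diag(G^\top\Theta G,\lambda_1,\dots,\lambda_{n-r}),\\
C&:=[\,G[1:m,:]\;\;c_1\;\cdots\;c_{n-r}\,].
\end{aligned}
\end{equation}
From $GG^\top\by_k=\by_k$ we get $Ax_k=x_{k+1}$ and $Cx_k=y_k$. The range of $\Gamma_s$ contains $V$ by \eqref{eqn:obs}, and the last $n-r$ columns of $\Gamma_s$ are the chosen vectors $h(\lambda_t,c_t)$. Hence $\rank(\Gamma_s)=n$.
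\end{proof}

\begin{remark}\label{rem:bound}
The hypothesis $n\leq ms$ is not stated in \cite[Theorem 1]{shin}, but it cannot be omitted. If $n>ms$, then $\Gamma_s$ has fewer rows than columns, so (a) fails for every sequence, while (b) holds for every constant sequence with $\Theta=I$. Thus Theorem~\ref{thm:1} covers exactly those $m,n,s$ for which the original statement is true.
\end{remark}

\begin{theorem}\label{thm:2}
For any finite record with $\ell\geq1$ and any $n$, problems \eqref{eqn:sid} and \eqref{eqn:dmd} have the same optimal value. Moreover:\\
(a) If $(\Gamma^*,X^*)$ solves \eqref{eqn:sid}, then $\Gamma^*X_p^*\bY_p^\dag$ solves \eqref{eqn:dmd}.\\
(b) If $PQ^\top$ solves \eqref{eqn:dmd}, where $P,Q\in\R^{ms\times n}$, then $(P,Q^\top\bY)$ solves \eqref{eqn:sid}.
\end{theorem}

\begin{proof}
As $P$ and $Q$ range over $\R^{ms\times n}$, the pair $(P,Q^\top\bY)$ ranges over the feasible set of \eqref{eqn:sid}, and $PQ^\top$ ranges over that of \eqref{eqn:dmd}. Both objectives equal $\Vert\bY_f-PQ^\top\bY_p\Vert_F$. So the optimal values agree, and $(P,Q^\top\bY)$ is optimal if and only if $PQ^\top$ is. This proves (b). For (a), write $X^*=Q^\top\bY$. Then $X_p^*\bY_p^\dag\bY_p=Q^\top\bY_p=X_p^*$, so $\Gamma^*X_p^*\bY_p^\dag$, which has rank at most $n$, attains the same objective value as $(\Gamma^*,X^*)$.
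\end{proof}

The substitution $X=Q^\top\bY$ is taken from \cite{shin}, where it appears in two separate proofs by contradiction. The only change here is to use it once, as a parametrization of both problems.

\section{Model Order}\label{sec:order}

We record two consequences of Theorem~\ref{thm:1} and its proof. Neither is used above.

\subsection{Observable Models}

The construction \eqref{eqn:model} identifies all orders that can occur.

\begin{proposition}\label{prop:orders}
Suppose that some $\Theta$, of any rank, satisfies \eqref{eqn:ar} for all $k\in\Z$, and let $r:=\dim\spn\{\by_k:k\in\Z\}$. Then an exact model of order $n$ with observability index at most $s$ exists if and only if $r\leq n\leq ms$.
\end{proposition}

\begin{proof}
For such a model, \eqref{eqn:obs} gives $r\leq\rank(\Gamma_s)=n\leq ms$. Conversely, the proof of (b)$\implies$(a) uses the rank of $\Theta$ only to obtain $r\leq n$.
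\end{proof}

\subsection{Models of Bounded Lag}

One may also read ``observability index at most $s$'' as the weaker condition $\rank(\Gamma_{s+1})=\rank(\Gamma_s)$, which does not require observability. In the terminology of \cite{camlibel}, the model then has \emph{lag} at most $s$. Under this reading no restriction on $n$ is needed.

\begin{proposition}\label{prop:lag}
Let $\{y_k\}_{k\in\Z}$ be given and let $n,s$ be arbitrary. An exact model of order $n$ with $\rank(\Gamma_{s+1})=\rank(\Gamma_s)$ exists if and only if statement (b) of Theorem~\ref{thm:1} holds.
\end{proposition}

\begin{proof}
For such a model, $\row(\Gamma_sA)\subseteq\row(\Gamma_{s+1})=\row(\Gamma_s)$. Hence $\Theta:=\Gamma_sA\Gamma_s^\dag$ still satisfies $\Theta\Gamma_s=\Gamma_sA$, and (b) follows from \eqref{eqn:obs}. Conversely, (b) implies $\rank(\Theta)\leq n':=\min(n,ms)$. Theorem~\ref{thm:1} gives an exact model of order $n'$, in which $\Gamma_s$ and $\Gamma_{s+1}$ both have rank $n'$. Padding $x_k$, $A$, and $C$ with zeros to order $n$ only adds zero columns to these two matrices.
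\end{proof}

\section{Case Study}\label{sec:case}

Take $m=1$, $n=s=3$, and $y_k=1$ for all $k$. Statement (b) holds with $\Theta=I$, and $r=1$.

The construction in \cite{shin} extends a model of order $r$ by a zero diagonal block in $A$ and by $n-r$ new columns in $C$. Each new column of $\Gamma_s$ then has the form $[c;0;\cdots;0]$, so the rank can grow by at most $m$. In this example $\rank(\Gamma_3)\leq2$, however the new columns of $C$ are chosen. That construction therefore fails here, although $n\leq ms$.

In \eqref{eqn:model}, take $G=[1;1;1]/\sqrt3$ and complete with $h(0,1)$ and $h(-1,1)$. This gives $x_k=[\sqrt3;0;0]$, $A=\diag(1,0,-1)$, $C=[\,1/\sqrt3\;\;1\;\;1\,]$, and
\[
\Gamma_3=\begin{bmatrix}1/\sqrt3&1&1\\1/\sqrt3&0&-1\\1/\sqrt3&0&1\end{bmatrix},\qquad\det\Gamma_3=-\frac{2}{\sqrt3}.
\]
The data do not excite the two added modes, but the modes are observable because their temporal patterns differ from each other and from the data.

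\section{Conclusions}

For two-sided data and $n\leq ms$, which is the largest possible range, one basis completion turns an exact extended AR model of rank at most $n$ into an exact model of order $n$ with observability index at most $s$. If only the lag is bounded, the equivalence holds for all $n$. For finite data, the SID and DMD problems are two forms of the same minimization. Systems with inputs are not treated here, and it would be of interest to find a similar completion for them.

\end{document}
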